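# Learning Multi-Action Restless Bandit Indexes at the Optimal Rate, for Any Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-action restless bandits are commonly controlled by ranking indexes, one for each state and action level of each arm. Killian, Biswas, Shah and Tambe showed that their algorithm MAIQL learns any single index of an unknown arm in the limit. However, their theorem gives no rate, and the algorithm must keep sampling every action. We determine the cost of learning all the indexes at once. For an indexable unichain arm with $S$ states, $M$ non-passive actions, hitting time $H$ and indexability margin $\mu$, the minimax number of samples for accuracy $\varepsilon$ is

$$\widetilde\Theta\!\left(\min\{M,\varepsilon^{-1/2}\}\,\frac{SH^3}{\mu^2\varepsilon^2}\right).$$

Hence $n$ samples give error $\widetilde O(n^{-2/5})$ however many actions there are. Our algorithm, MAIE, eliminates actions on a randomly shifted grid of prices. It does not need equally spaced costs, diminishing returns, or knowledge of $\mu$. Finally, we show that sampling plans fixed in advance cannot beat the rate $n^{-1/3}$ uniformly in $M$.

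## 1 Introduction

*Restless multi-armed bandits* (RMABs) describe a planner who shares a budget among many independently evolving processes, called arms. In a *multi-action* RMAB the planner also decides how much of the resource each arm gets. For example, a clinic may decide how many minutes of counseling to give each patient, or an operator how many servers to give each queue [4]. A standard policy assigns an *index* to every state and level of effort, then spends the budget on the largest indexes [4, 5].

The indexes depend on transition probabilities that are rarely known. Killian et al. [1] gave the first method for learning them, Multi-Action Index Q-Learning (MAIQL). Their main theorem states that, for a given state and action of an indexable unichain arm, MAIQL converges to the index. It is set in a model with equally spaced costs and diminishing returns.

That theorem does not say how much data is needed, or how the amount grows with the number of actions. The finite-sample guarantees for index learning that we know of concern two actions [10, 11]. For discounted arms with horizon $H$, applying the optimal Q-value estimator [15] on a grid of prices would take $\widetilde O(MSH^3/(\mu\varepsilon)^2)$ samples. Discarding actions that are too expensive to be optimal lowers the factor $M$ to $\min\{M,H/\varepsilon\}$.

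We show that the correct factor is $\min\{M,\varepsilon^{-1/2}\}$. For instance, when a unit of benefit is spread over all $M$ levels, the indexes have size about $1/M$. At that accuracy the factor falls from $M$ to $\sqrt M$. We make three contributions:

1. **We design Multi-Action Index Elimination (MAIE).** It learns all $SM$ indexes to accuracy $\varepsilon$ from $\widetilde O(\min\{M,\varepsilon^{-1/2}\}SH^3/(\mu\varepsilon)^2)$ samples (Theorem 1). The logarithmic factors do not involve $M$. The arm need only be unichain and indexable.

2. **We obtain almost sure convergence with a rate along one trajectory.** The convergence is uniform over states and actions (Corollary 1).

3. **We prove matching lower bounds.** Theorem 1 is optimal in $S$, $M$, $H$, $\mu$ and $\varepsilon$ together, up to logarithms, even under the additional assumptions of [1] (Theorem 2). Adaptive sampling is necessary to attain it (Theorem 3).

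## 2 Related Work

Whittle [2] introduced RMABs and their index policy, and Weber and Weiss [3] gave conditions for its asymptotic optimality. Glazebrook et al. [4] and Hodge and Glazebrook [5] extended this theory to several actions. Niño-Mora [6] and Gast et al. [7] study how to verify indexability and compute indexes from a known model.

For unknown two-action arms, Fu et al. [8] run Q-learning over a grid of prices. Avrachenkov and Borkar [9] prove convergence of the two-timescale scheme on which MAIQL is built, and Xiong and Li [10] give finite-time bounds for a neural version. Charles-Rebuffé et al. [11] prove an $n^{-1/2}$ rate for a model-based method, with constants that depend on the arm. For several actions, Fu et al. [12] study simultaneous learning and control. Xiong et al. [13] and Wu et al. [14] bound regret and policy suboptimality, which are different targets from the indexes. Our closest predecessors are [1] and [11].

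Several of our tools are borrowed. One Q-table per grid price is the device of [8] and of the LPQL and MAIQL-Aprx algorithms in [1]. Action elimination is due to Even-Dar et al. [16], and Zanette et al. [17] allocate samples according to gaps. The total-variance argument behind the factor $H^3$, and the slowly exiting states in our lower bound, follow Azar et al. [15]. Random perturbation to avoid ties recalls the isolation lemma [18].

The exponents $2/5$ and $1/3$ also occur in convex regression [19], where Simchowitz et al. [20] showed the value of adaptive sampling. However, our Q-values need not be concave, or even unimodal, in the action. Our new steps are a count of the nearly optimal actions that uses only indexability, and a sampling rule that spends less on expensive actions.

## 3 Preliminaries and Notations

Indexes are defined arm by arm, so we study one arm. It has a set $\mathcal S$ of $S$ states, actions $0,\dots,M$, known rewards $r(s,a)\in[0,1]$, and unknown transition laws $P_z$ for pairs $z=(s,a)$. We write $P_zf=\sum_{s'}P_z(s')f(s')$.

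The costs $0=c_0<\dots<c_M$ are arbitrary, in units such that $c_j-c_{j-1}\ge1$. In [1], $c_a=a$ and rewards depend only on the state.

A *sample* is an independent draw from $P_z$ for a pair $z$ chosen by the learner. Section 4.3 obtains samples from a trajectory. Throughout, $C$ and $c$ are positive absolute constants.

**Assumption 1 (Unichain property).** Some state $s_0$ is reachable from every state under every stationary policy.

This is the assumption of [1]. Let $\tau$ be the first time $t\ge1$ at which the arm is in $s_0$. Let $H\ge1$ be an upper bound on $\mathbb E\tau$ over all initial pairs and stationary policies.

Relaxing the budget constraint charges a price $\lambda\in\mathbb R$ per unit of cost. We write the charge as the nonnegative *payment*

$$b_\lambda(a)=\begin{cases}\lambda c_a,&\lambda\ge0,\\ |\lambda|(c_M-c_a),&\lambda<0.\end{cases}$$

It differs from $\lambda c_a$ by a constant, so it yields the same optimal actions. Under Assumption 1, the average-reward optimality equation

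$$Q_\lambda(z)=r(z)-b_\lambda(a)-g_\lambda+P_zh_\lambda,\qquad h_\lambda(s)=\max_aQ_\lambda(s,a)\tag{1}$$

has a unique solution with $h_\lambda(s_0)=0$, and $g_\lambda$ is the optimal gain [22, Chapter 8]. Define

$$\operatorname{gap}_\lambda(s,a)=h_\lambda(s)-Q_\lambda(s,a).$$

An action is *optimal* when its gap is zero.

Each deterministic policy has values that are affine in $\lambda$ on either half-line, and they solve (1) on a closed interval of it. Hence every gap is continuous and piecewise affine in $\lambda$, with finitely many pieces.

At every price some action has zero payment, so $g_\lambda\in[0,1]$. Moreover, $Q_\lambda(z)$ is the largest expected sum of $r-b_\lambda-g_\lambda$ over the times before $\tau$, starting from $z$. Thus $|Q_\lambda(z)+b_\lambda(a)|\le H$, which gives

$$|h_\lambda|\le H,\qquad |\operatorname{gap}_\lambda(s,a)-b_\lambda(a)|\le2H.\tag{2}$$

Discounted arms are a special case. For discount factor $\beta$, add an absorbing zero-reward state $s_0$ that is entered with probability $1-\beta$ at each step, and take $H=1/(1-\beta)$.

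## 4 Algorithm: MAIE

Our algorithm locates each index between two prices at which it has ruled out enough actions. We first define the target.

**Definition 1 (Multi-action indexability and index).** An arm is *indexable* if for every state $s$ and every $j\in\{1,\dots,M\}$ there is a number $\lambda^*_{s,j}$, the *index*, with the following property. Every optimal action at $s$ is at least $j$ when $\lambda<\lambda^*_{s,j}$, and is less than $j$ when $\lambda>\lambda^*_{s,j}$.

This is the form in which indexability enters the convergence proof of [1]. The indexes are nonincreasing in $j$, and by (2) they lie in $[-2H,2H]$.

Any rate must depend on how clearly the Q-values reflect the indexes. Put

$$G_\lambda(s,a)=\sum_{j\le a}(\lambda-\lambda^*_{s,j})_++\sum_{j>a}(\lambda^*_{s,j}-\lambda)_+ .$$

**Definition 2 (Margin).** The *margin* of an indexable arm is the largest $\mu\le1$ such that $\operatorname{gap}_\lambda(z)\ge\mu\,G_\lambda(z)$ for all $\lambda$ and $z$.

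The next lemma shows that the margin is not an extra hypothesis. It also connects our definitions to the differences that MAIQL drives to zero,

$$\Delta_{s,j}(\lambda)=Q_\lambda(s,j)-Q_\lambda(s,j-1).$$

**Lemma 1.**

(a) *Every indexable arm has $\mu>0$.*

(b) *Suppose each $\Delta_{s,j}$ is positive to the left of a point $\lambda_{s,j}$ and negative to its right, and these points are nonincreasing in $j$. Then the arm is indexable with indexes $\lambda_{s,j}$. If also $|\Delta_{s,j}(\lambda)|\ge\mu_0|\lambda-\lambda_{s,j}|$ everywhere, with $\mu_0\le1$, then $\mu\ge\mu_0$.*

*Proof.* (a) Fix $z=(s,a)$. Split $\mathbb R$ at finitely many prices so that $\operatorname{gap}_\lambda(z)$ and $G_\lambda(z)$ are affine on every piece. By indexability, a zero gap implies $G_\lambda(z)=0$.

On the rightmost piece, either $a=0$ and $G_\lambda(z)=0$, or the gap has positive slope by (2). The leftmost piece is symmetric. A small enough $\mu>0$ therefore works at all splitting points and for both outer slopes, and hence everywhere.

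(b) At any price, the sequence $\Delta_{s,1},\dots,\Delta_{s,M}$ consists of positive terms, then zeros, then negative terms. Therefore

$$\operatorname{gap}_\lambda(s,a)=\sum_{j\le a}(-\Delta_{s,j})_++\sum_{j>a}(\Delta_{s,j})_+,$$

and both claims follow. ∎

### 4.1 Algorithm

The inputs are $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $H$. Set $R=\lceil\log_2(2/\delta)\rceil$, $\delta'=\delta/(2R)$ and $\rho=\varepsilon/4$. MAIE runs $R$ independent copies of the following procedure, giving them one sample each in turn. It returns the output of the first copy to stop.

A copy draws $U$ uniformly from $[0,1]$ and uses the prices

$$\Gamma=\{\lambda\in\rho(\mathbb Z+U):\ \rho\le|\lambda|\le2H+1\}.$$

For each $\lambda\in\Gamma$ and each state it keeps a set $\mathcal A_\lambda(s)$ of *active* actions, initially $\{a:b_\lambda(a)\le2H\}$. Let $Z_0$ be the set of pairs that are initially active at some price. Then

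$$|\Gamma|\le26H/\varepsilon,\qquad|Z_0|\le18SH/\varepsilon.\tag{3}$$

In phase $k=0,1,\dots$, put $e_k=2^{-k}H$ and $L_k=\log(12\cdot2^k|\Gamma||Z_0|/\delta')$, and perform four steps.

1. **Sampling.** For each pair $z=(s,a)$ that is active at some price, draw
$$n_k(z)=\max_{\lambda:\,a\in\mathcal A_\lambda(s)}\left\lceil L_k\left(18H^2+\frac{12800\,H^3}{(1+b_\lambda(a))\,e_k^2}\right)\right\rceil\tag{4}$$
fresh samples. Let $\hat P_z$ be their empirical law, which all prices share.

2. **Q-update.** For each $\lambda\in\Gamma$, solve
$$\hat g+\hat h(s)=\max_{a\in\mathcal A_\lambda(s)}\{r(s,a)-b_\lambda(a)+\hat P_{s,a}\hat h\}.\tag{5}$$
Let $\widehat{\operatorname{gap}}_\lambda(s,a)$ be the amount by which $a$ falls short of the maximum. If (5) has no solution, skip step 3 for this price.

3. **Elimination.** Remove $a$ from $\mathcal A_\lambda(s)$ if $\widehat{\operatorname{gap}}_\lambda(s,a)>e_k$.

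4. **Index update.** Set
$$\lambda^-_{s,j}=\max\{\lambda\in\Gamma:\min\mathcal A_\lambda(s)\ge j\},\qquad \lambda^+_{s,j}=\min\{\lambda\in\Gamma:\max\mathcal A_\lambda(s)<j\}.$$
If $\lambda^+_{s,j}-\lambda^-_{s,j}\le2\varepsilon$ for all $s,j$, stop and return the midpoints $\hat\lambda_{s,j}$.

Active sets never become empty. They equal $\{0\}$ at the largest price and $\{M\}$ at the smallest, so step 4 is well defined. By (3), the number and size of the MDPs solved in a phase are bounded independently of $M$.

### 4.2 Theoretical Guarantees

**Theorem 1.** *Let the arm be indexable and satisfy Assumption 1. With probability at least $1-\delta$, MAIE returns estimates with*

$$\max_{s,j}|\hat\lambda_{s,j}-\lambda^*_{s,j}|\le\varepsilon$$

*after at most*

$$C\,\min\{M,\varepsilon^{-1/2}\}\,\frac{SH^3}{\mu^2\varepsilon^2}\,\log^3\frac{2SH}{\mu\varepsilon\delta}$$

*samples.*

*Proof Sketch.* **At one price:** The expected payment of an optimal policy before it reaches $s_0$ is $O(H)$. Expensive actions are therefore used rarely, and their estimation errors matter less. This is why (4) can divide by $1+b_\lambda(a)$ and still estimate every active gap to within $e_k$.

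**Across prices:** An action stays active only while $G_\lambda(s,a)\le x$, where $x=4e_k/\mu$. In the plane of actions and prices, this region surrounds the decreasing staircase of indexes. Inside a box of area $m$ it has area of order $\sqrt{mx}$, and a randomly shifted grid converts this area into an expected number of actions. The algorithm stops by the time $x$ is of order $\varepsilon$. At that point, about $\sqrt{m/\varepsilon}$ actions with payment near $m$ remain per state, each with weight $1/m$. Summing over dyadic $m$ gives $\varepsilon^{-1/2}$.

The complete proof is in Appendix A.

### 4.3 Extending MAIE to a Single Trajectory

Suppose a known stationary policy reaches every state from every other in expected time at most $D$, where $D\ge1$. If the passive chain is irreducible, the passive policy qualifies and uses no budget. Uniformly random actions qualify whenever one trajectory can visit every pair infinitely often, which MAIQL also needs.

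**Corollary 1.** *Under this condition and those of Theorem 1, there is a procedure whose estimates after $t$ steps of one trajectory satisfy, almost surely for all large $t$,*

$$\max_{s,j}|\hat\lambda_{s,j}-\lambda^*_{s,j}|\le C\min\{(My_t)^{1/2},\,y_t^{2/5}\},\qquad y_t=\frac{DSH^3\log^4t}{\mu^2t}.$$

*If no bound $H$ is known, the same holds with $\log t$ in place of $H$.*

*Proof.* To sample $(s,a)$, follow the given policy until $s$ is reached, then play $a$. By the strong Markov property this is a valid sample. Given the past, its duration has mean at most $D+1$ and a uniformly geometric tail. By the martingale strong law, almost surely $n$ samples take at most $3Dn$ steps for all large $n$.

In epoch $k=1,2,\dots$, run MAIE with $\delta=2^{-k}$ once for each $\varepsilon\in\{2^{-1},\dots,2^{-k}\}$. Cut each run off after $2^k$ samples, and report the output for the smallest $\varepsilon$ whose run stopped.

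Since $\sum_kk2^{-k}<\infty$, the conclusion of Theorem 1 holds for all but finitely many runs. For large $k$ the reported error is thus at most $C\min\{(My)^{1/2},y^{2/5}\}$, where $y=SH^3k^32^{-k}/\mu^2$.

After $n$ samples, the last completed epoch satisfies $n\le4(k+1)2^k$. Hence $k^32^{-k}\le C\log^4n/n$, which proves the bound. If $H$ is unknown, use the input $k$ in its place during epoch $k$. This input is valid for all large $k$. ∎

### 4.4 MAIE Limitations

MAIE is a different algorithm from MAIQL: it stores empirical transitions and chooses which pairs to sample. Our bounds concern the accuracy of the indexes and do not cover the reward lost during learning. We do not claim that the factor $D$ or the logarithms are optimal, and we have not tuned the constants or tested the method experimentally.

## 5 Lower Bounds

We now show that Theorem 1 cannot be improved beyond logarithms. Call an arm *regular* if $c_a=a$ and $Q_\lambda(s,\cdot)$ is concave for every $s$ and $\lambda$. Such arms have equally spaced costs and diminishing returns, as in [1]. An algorithm is *$\varepsilon$-accurate* on a class of arms if, on each of them, it returns all indexes to within $\varepsilon$ with probability at least $3/4$.

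We use the following case of a standard inequality.

**Lemma 2 (Change of measure [21, Lemma 1]).** *Let two arms differ only in the law of one pair $z$, which is $P_z$ for the first and $P'_z$ for the second. Suppose an algorithm takes a bounded number of samples, and some event determined by its output has probability at least $3/4$ on the first arm and at most $1/4$ on the second. Then on the first arm it samples $z$ at least $1/(2\,\mathrm{KL}(P_z\|P'_z))$ times in expectation.*

### 5.1 Adaptive Sampling

**Theorem 2.** *Let $S\ge5$, $M\ge1$, $H\ge6$, $0<\mu\le1/2$ and $0<\varepsilon\le10^{-3}$. Consider the regular indexable arms with $S$ states, actions $0,\dots,M$, hitting time at most $H$ and margin at least $\mu$. Any algorithm that is $\varepsilon$-accurate on this class with at most $n$ samples has*

$$n\ge c\,\min\{M,\varepsilon^{-1/2}\}\,\frac{SH^3}{\mu^2\varepsilon^2}.$$

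*Proof.* Set

$$K=\min\{M,\lfloor(1000\varepsilon)^{-1/2}\rfloor\},\quad I=\lfloor(S-3)/2\rfloor,\quad p=2/H,\quad\kappa=24\mu\varepsilon,\quad t=\kappa p,$$

$$d_j=120\varepsilon(K+2-j)_+,\qquad \bar d_j=d_j-60\varepsilon,\qquad\bar a=\min\{a,K+1\}.$$

Since $\varepsilon K^2\le10^{-3}$, we have $\sum_{j\ge1}d_j\le1/2$ and $d_1\le1/(4K)$. Also $t\le4\varepsilon$.

**The base arm.** There are four kinds of states.

- The state $s_0$ is absorbing and has reward $0$. A leftover state, if there is one, has reward $0$ and moves to $s_0$.
- Each of $y_0,\dots,y_I$ has reward $\frac12+\sum_{j\le a}d_j$. It moves to $s_0$ with probability $p$ and otherwise stays.
- The state $w$ has reward $\min\{a,K\}/(4K)$. It moves to $s_0$ with probability $1/4$ and otherwise stays.
- Each $x_i$, for $1\le i\le I$, has reward $\sum_{j\le\bar a}\big(\frac{1-2\mu}{4K}+2\mu\bar d_j\big)$. With probability $1/2$ it moves to $y_i$ if $\bar a$ is odd, or to $y_0$ if $\bar a$ is even. It moves to $w$ with probability $(1-2\mu)(K+1-\bar a)/(4K)\le1/2$, and otherwise to $s_0$.

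**The alternatives.** For $1\le i\le I$ and $1\le k\le K$, arm $(i,k)$ lowers the exit probability of the single pair $(y_i,k)$ to $p'=p/(1+t)$.

In all these arms the rewards lie in $[0,1]$ and $g_\lambda=0$. The expected time to reach $s_0$ is at most $H$ from a $y$-state, $4$ from $w$, and $3+H/2\le H$ from an $x$-state.

**Values.** Let $v_a(\lambda)=r(y_0,a)-b_\lambda(a)$ and $v=\max_av_a\in[1/2,1]$. Write $[\lambda]$ for the projection of $\lambda$ onto $[0,1/(4K)]$. Then

$$h_\lambda(y_0)=v/p,\qquad h_\lambda(w)=1-4K[\lambda].$$

In arm $(i,k)$ we have $h_\lambda(y_i)=\max\{v,(1+t)v_k\}/p$, and so

$$J(\lambda):=h_\lambda(y_i)-h_\lambda(y_0)\in[0,\kappa].$$

For an unmodified $y_i$, put $J=0$.

**Membership in the class.** We check that $\Delta_{s,j}$ is nonincreasing in $j$ and satisfies Lemma 1(b) with $\mu_0=\mu$. At $s_0$, at $w$, at the leftover state and at unmodified $y$-states, $\Delta_{s,j}$ equals $-\lambda$ plus a constant that is nonincreasing in $j$. Two cases remain.

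*The modified state $y_i$.* Here

$$\Delta_{y_i,j}=d_j-\lambda+\xi(\lambda)(\mathbf 1_{j=k}-\mathbf 1_{j=k+1}),\qquad\xi=\tfrac{t}{1+t}\max\{v,(1+t)v_k\}\in[0,t].$$

This is nonincreasing in $j$ because $t\le120\varepsilon$.

On $\lambda\ge0$, the function $\xi$ is Lipschitz with constant $t(K+1)\le1/2$. On $\lambda\le0$ it is constant: there $v=r(y_0,M)$, and either $k=M$ or $v-v_k\ge d_{k+1}\ge t$. So every slope of $\Delta_{y_i,j}$ is at most $-1/2$, which suffices.

*The state $x_i$.* For $j>K+1$ we have $\Delta_{x_i,j}=-\lambda$. For $j\le K+1$,

$$\Delta_{x_i,j}(\lambda)=\psi(\bar d_j)-\psi(\lambda)\pm J(\lambda)/2,\qquad\psi(\lambda)=\lambda-(1-2\mu)[\lambda],$$

where the sign depends on the parity of $j$. Without the $J$ terms, $\Delta_{x_i,j}-\Delta_{x_i,j+1}\ge120\mu\varepsilon>\kappa$ for $j\le K+1$. Monotonicity in $j$ follows.

All slopes of $\psi$ are at least $2\mu$, and $J/2\le12\mu\varepsilon$. Thus $\Delta_{x_i,j}$ is positive below $\bar d_j-6\varepsilon$ and negative above $\bar d_j+6\varepsilon$.

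Consider the window $|\lambda-\bar d_j|\le30\varepsilon$. There $v=v_j$, and every other $v_a$ is smaller by at least $30\varepsilon\ge t$. Hence on the window $J=0$ if $j\ne k$, and $J=\kappa v_k$ if $j=k$. The slope of $\Delta_{x_i,j}$ on the window is therefore at most $-2\mu+\kappa K/2\le-\mu$. So there is a unique zero $\lambda^*$, and the margin inequality holds on the window.

Outside the window, $|\lambda-\lambda^*|\ge24\varepsilon$, and

$$|\Delta_{x_i,j}(\lambda)|\ge2\mu(|\lambda-\lambda^*|-12\varepsilon)\ge\mu|\lambda-\lambda^*|.$$

Thus all our arms belong to the class.

**Counting samples.** The index of $(x_i,k)$ is $\bar d_k$ in the base arm. In arm $(i,k)$ it satisfies

$$2\mu|\lambda^*-\bar d_k|=\kappa v_k(\lambda^*)/2\ge6\mu\varepsilon,$$

so it has moved by at least $3\varepsilon$. Apply Lemma 2 to the event $|\hat\lambda_{x_i,k}-\bar d_k|\le\varepsilon$. The divergence is at most

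$$\frac{(p-p')^2}{p'(1-p')}\le2pt^2=\frac{9216\,\mu^2\varepsilon^2}{H^3}.$$

On the base arm, each of the $IK$ pairs $(y_i,k)$ is therefore sampled at least $cH^3/(\mu\varepsilon)^2$ times in expectation. Summing over these pairs proves the theorem. ∎

The bound persists, with other constants, if rewards may depend only on the state, as in [1]. Attach to the next state an independent bit that equals $1$ with probability $r(s,a)$, and pay that bit as the state's reward. This doubles $S$, adds one to $H$ and preserves all gaps. The law of the bit is the same in every arm above, so the divergences do not change.

### 5.2 Sampling Plans Fixed in Advance

**Theorem 3.** *Let $S\ge3$ and $0<\varepsilon\le1/12$. Suppose an algorithm chooses its $n$ pairs independently of the observed transitions. If it is $\varepsilon$-accurate on the regular indexable arms with $H=2$ and $\mu=1$, then*

$$n\ge c\,\min\{M,\varepsilon^{-1}\}\,S/\varepsilon^2 .$$

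*Proof.* Take an absorbing state $s_0$, a state $y$ that moves to $s_0$, and states $x_1,\dots,x_{S-2}$. The reward is $1$ at $y$ and $0$ elsewhere. Under action $a$, the state $x_i$ moves to $y$ with probability $q_i(a)$ and otherwise to $s_0$. Then

$$\Delta_{x_i,j}=q_i(j)-q_i(j-1)-\lambda,$$

so the arm is in the class whenever every $q_i$ is concave.

Fix $i$ and $1\le k\le\min\{M,1/(12\varepsilon)\}$. In a first arm, let all the functions equal $\frac14+6\varepsilon\min\{a,k\}$. In a second, lower the single value $q_i(k)$ by $3\varepsilon$, which preserves concavity.

The two indexes of $(x_i,k)$ differ by $3\varepsilon$, and the divergence is at most $48\varepsilon^2$. By Lemma 2, the pair $(x_i,k)$ is sampled at least $1/(96\varepsilon^2)$ times in expectation. These expectations do not depend on the arm, so we may sum them over $i$ and $k$. ∎

## 6 Conclusion

The convergence theorem for MAIQL shows that a multi-action index can be learned in the limit. We have found the number of samples needed to learn all of them, up to logarithms, in every parameter of the problem. This number grows with the number of actions only until there are about $\varepsilon^{-1/2}$ of them, and indexability alone is enough for the saving. It remains open to find the optimal cost of navigation along one trajectory, and to decide whether the same saving is possible for regret.

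## Appendix A Proof of the Guarantee for MAIE

We first bound the estimation error at one price. We then count the actions that can remain active across all prices, and combine the two bounds. Until the last step we consider a single copy.

### A.1 Estimation at One Price

**Lemma 3.** *Condition on $U$ and on the phases before $k$. Suppose that all optimal actions are active at every price in $\Gamma$. With probability at least $1-2^{-k-1}\delta'$, equation (5) is solvable at every $\lambda\in\Gamma$, and*

$$|\widehat{\operatorname{gap}}_\lambda(z)-\operatorname{gap}_\lambda(z)|\le e_k$$

*for every pair $z$ active at $\lambda$.*

*Proof.* Fix $\lambda$ and drop it from the notation. For $z=(s,a)$, write $b=b_\lambda(a)$ and let $\sigma_z^2$ be the variance of $h$ under $P_z$. Put

$$\eta=\frac{e_k}{80H}\le\frac1{80},\qquad u=h+H\in[0,2H],\qquad\varphi=u+\frac{u^2}H\in[0,6H].$$

**Step 1: one potential controls payment and variance.** By (1),

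$$u(s)-P_zu=\operatorname{gap}(z)+r(z)-g-b\le\operatorname{gap}(z)+1-b.$$

This gives $b\le\operatorname{gap}(z)+1+P_zu-u(s)$. Since $b\ge0$, it also gives

$$\begin{aligned}\sigma_z^2&=P_z(u^2)-u(s)^2+(u(s)-P_zu)(u(s)+P_zu)\\&\le P_z(u^2)-u(s)^2+4H(\operatorname{gap}(z)+1).\end{aligned}$$

Combining the two bounds,

$$1+b+\sigma_z^2/H\le6+5\operatorname{gap}(z)+P_z\varphi-\varphi(s).\tag{6}$$

**Step 2: concentration.** Let $T(s)\in[0,H]$ be the largest expected time to reach $s_0$ from $s$, with $T(s_0)=0$. Then $T(s)\ge1+P_{s,a}T$ for $s\ne s_0$.

Under our conditioning, the functions $h,\varphi,T$ and the batch sizes are fixed. Write $n=n_k(z)$ and $\zeta_z=(\hat P_z-P_z)h$. Since $n\ge18H^2L_k$, the inequalities of Hoeffding and Bernstein show that each of

$$|(\hat P_z-P_z)\varphi|\le1,\qquad|(\hat P_z-P_z)T|\le\frac12,\qquad|\zeta_z|\le\sqrt{\frac{2\sigma_z^2L_k}{n}}+\frac{4HL_k}{3n}$$

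fails with probability at most $2\exp(-L_k)$. A union bound over prices and active pairs gives total failure probability at most $2^{-k-1}\delta'$. Assume from now on that none fails.

By (4), $n\ge2HL_k/(\eta^2(1+b))$. Hence

$$|\zeta_z|\le\eta\sqrt{(1+b)\sigma_z^2/H}+\tfrac23\eta^2(1+b)\le\eta\,(1+b+\sigma_z^2/H).\tag{7}$$

Together with (6), this yields

$$|\zeta_z|\le\eta\big(7+5\operatorname{gap}(z)+\hat P_z\varphi-\varphi(s)\big).\tag{8}$$

We also have $T(s)\ge\frac12+\hat P_{s,a}T$ for $s\ne s_0$ and active $a$. So under $\hat P$, every policy using active actions reaches $s_0$ from any other state in expected time at most $2H$. The empirical MDP is therefore unichain, and (5) has a solution. Normalize it by $\hat h(s_0)=0$.

**Step 3: comparison.** Put $E=\hat h-h$ and $\gamma=\hat g-g$. Subtracting (1) from (5) gives

$$\gamma+E(s)=\max_{a\in\mathcal A_\lambda(s)}\{-\operatorname{gap}(s,a)+\zeta_{s,a}+\hat P_{s,a}E\}.$$

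Let $\hat\pi(s)$ attain this maximum. Let $\pi(s)$ be an optimal action of the true arm, which is active by hypothesis. Set $F_\pm=E\pm\eta\varphi$. Using (8) and $5\eta\le1$, we obtain

$$\gamma+F_+(s)\le7\eta+\hat P_{s,\hat\pi(s)}F_+,\qquad\gamma+F_-(s)\ge-7\eta+\hat P_{s,\pi(s)}F_- .$$

Evaluating the first inequality at a maximizer of $F_+$ and the second at a minimizer of $F_-$ gives $|\gamma|\le7\eta$. Iterating each one until $s_0$ is reached then gives

$$F_+(s)\le F_+(s_0)+28\eta H,\qquad F_-(s)\ge F_-(s_0)-28\eta H.$$

Since $E(s_0)=0$ and $0\le\varphi\le6H$, it follows that $|E|\le34\eta H$.

Finally,

$$\widehat{\operatorname{gap}}(z)-\operatorname{gap}(z)=\gamma+E(s)-\hat P_zE-\zeta_z .$$

Active pairs have $b\le2H$, and $\sigma_z^2\le H^2$, so (7) gives $|\zeta_z|\le4\eta H$. The error is at most $(7+68+4)\eta H\le e_k$. ∎

### A.2 Counting Across Prices

For $x>0$, define

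$$W(x)=\sum_{s,a}\max\Big\{\frac1{1+b_\lambda(a)}:\ \lambda\in\Gamma,\ G_\lambda(s,a)\le x\Big\},$$

where an empty maximum is $0$. This quantity is random only through $U$.

**Lemma 4.** *We have $W(x)\le2SM$. If $x\ge\rho$, then*

$$\mathbb E\,W(x)\le CS\log(1/\rho)\,\frac{\sqrt x}{\rho}.$$

*Proof.* The first claim holds because there are $S(M+1)$ terms, each at most $1$.

For the second, fix $s$ and write $\lambda_j=\lambda^*_{s,j}$. We treat positive prices, using only that $b_\lambda(a)\ge\lambda a$. Negative prices are handled in the same way after the substitutions $a\mapsto M-a$, $\lambda\mapsto-\lambda$ and $\lambda_j\mapsto-\lambda_{M+1-j}$, which preserve $G$.

For $m=1,2,4,\dots$, let $N(m)$ count the actions $a$ for which some positive $\lambda\in\Gamma$ satisfies

$$\lambda a\le m,\qquad G_\lambda(s,a)\le x.\tag{9}$$

If $m$ is the least power of two with $m\ge\max\{1,b\}$, then $1/(1+b)\le2/m$. So state $s$ and the positive prices contribute at most $\sum_m2N(m)/m$ to $W(x)$.

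Fix $m$, and group the positive actions into blocks $[A,2A)$ with $A=1,2,4,\dots$. Since $\lambda\ge\rho$, only blocks with $A\le m/\rho$ can contribute.

**Small blocks.** Action $0$ and the blocks with $A<\sqrt{m/x}$ contain at most $1+2\sqrt{m/x}$ actions. Because $\rho\le\min\{x,1\}$, this is at most $3\sqrt{mx}/\rho$.

**Large blocks.** Let $A\ge\sqrt{m/x}$, and put $d=\lceil A\sqrt{x/m}\,\rceil\le2A\sqrt{x/m}$. Let $\theta_j$ be the projection of $\lambda_j$ onto $[0,m/A]$. Extend this nonincreasing sequence by $\theta_j=m/A$ for $j\le0$ and $\theta_j=0$ for $j>M$.

Suppose $a\in[A,2A)$ and $\lambda>0$ satisfy (9), so that $\lambda\le m/A$. We claim that

$$\theta_{a+d}-x/d\le\lambda\le\theta_{a-d+1}+x/d.\tag{10}$$

If $a-d+1\ge1$, the terms $j=a-d+1,\dots,a$ of $G$ give $x\ge d(\lambda-\lambda_{a-d+1})$. If $a+d\le M$, the terms $j=a+1,\dots,a+d$ give $x\ge d(\lambda_{a+d}-\lambda)$. Since $\lambda\in[0,m/A]$, both bounds survive the projection, and (10) holds trivially in the remaining cases.

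The interval in (10) does not depend on $U$. It therefore meets $\rho(\mathbb Z+U)$ with probability at most its length divided by $\rho$. By telescoping, the total length of these intervals over the block is at most

$$\sum_{a\in\mathbb Z}(\theta_{a-d+1}-\theta_{a+d})+\frac{2Ax}d=\frac{(2d-1)m}A+\frac{2Ax}d\le6\sqrt{mx}.$$

**Summation.** There are at most $1+\log_2(m/\rho)$ contributing blocks, so

$$\mathbb E\,N(m)\le\big(9+6\log_2(m/\rho)\big)\frac{\sqrt{mx}}\rho .$$

Multiply by $2/m$ and sum over dyadic $m$, both signs of the price, and all states. Since $\rho\le1/4$, the claim follows. ∎

### A.3 Proof of Theorem 1

**Invariant.** By (2), every optimal action is initially active, and every initially active pair has gap at most $4H=4e_0$. Whenever the conclusion of Lemma 3 holds in phase $k$, no optimal action is removed, and every surviving pair has gap at most $2e_k=4e_{k+1}$.

By induction, there is an event of probability at least $1-\delta'$ on which these statements hold in all phases. We work on this event.

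**Correctness.** If all active actions at $(\lambda,s)$ are at least $j$, then so are the optimal ones, and hence $\lambda\le\lambda^*_{s,j}$. The other side is symmetric. Thus

$$\lambda^-_{s,j}\le\lambda^*_{s,j}\le\lambda^+_{s,j}$$

after every phase, and any output is accurate to within $\varepsilon$.

**Termination.** Let $k_*$ be the first $k$ with $2e_k<\mu\rho$. Then $k_*\ge1$ and $e_{k_*}\ge\mu\rho/4$.

The interval $[\lambda^*_{s,j}+\rho,\lambda^*_{s,j}+4\rho]$ lies in $[-2H-1,2H+1]$ and contains at least three points of $\rho(\mathbb Z+U)$. At most two of them lie in $(-\rho,\rho)$, so the interval contains some $\lambda\in\Gamma$.

At this price, every action $a\ge j$ has

$$\operatorname{gap}_\lambda(s,a)\ge\mu G_\lambda(s,a)\ge\mu\rho>2e_{k_*},$$

so it is inactive after phase $k_*$. Hence $\lambda^+_{s,j}\le\lambda^*_{s,j}+\varepsilon$. Symmetrically, $\lambda^-_{s,j}\ge\lambda^*_{s,j}-\varepsilon$. The copy therefore stops by the end of phase $k_*$.

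**Number of samples.** A pair that is active at $\lambda$ at the start of phase $k\le k_*$ has $G_\lambda(z)\le x_k:=4e_k/\mu$, and $x_k\ge\rho$. By (4), the copy uses at most

$$\bar N=L_{k_*}\sum_{k=0}^{k_*}\left(19H^2|Z_0|+\frac{12800H^3}{e_k^2}\,W(x_k)\right)$$

samples. The variable $\bar N$ depends only on $U$.

Put $\ell=\log\frac{2SH}{\mu\varepsilon\delta}$. By (3), each of $L_{k_*}$, $k_*+1$, $\log(1/\rho)$ and $R$ is at most $C\ell$. The first term in the sum thus contributes at most $CSH^3\ell^2/\varepsilon$ to $\bar N$.

For the second term, the two bounds of Lemma 4 give geometric sums:

$$\sum_{k\le k_*}\frac{\mathbb EW(x_k)}{e_k^2}\le\frac{CSM}{(\mu\rho)^2},\qquad\sum_{k\le k_*}\frac{\mathbb EW(x_k)}{e_k^2}\le\frac{CS\ell}{\rho\sqrt\mu}\sum_{k\le k_*}e_k^{-3/2}\le\frac{CS\ell}{\mu^2\rho^{5/2}}.$$

Therefore

$$\mathbb E\bar N\le C\min\{M,\varepsilon^{-1/2}\}\,\frac{SH^3}{\mu^2\varepsilon^2}\,\ell^2 .$$

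**Combining the copies.** With probability at least $1-R\delta'=1-\delta/2$, the invariant holds in all $R$ copies. Their shifts are independent. By Markov's inequality, with probability at least $1-2^{-R}\ge1-\delta/2$, some copy has $\bar N\le2\,\mathbb E\bar N$.

On both events, the first copy to stop is accurate to within $\varepsilon$, and at most $2R\,\mathbb E\bar N$ samples have been drawn in total. This is the stated bound. ∎
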